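\documentclass[11pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theory}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\newcommand{\fat}{\mathrm{fat}}

\begin{document}

\title{\LARGE Bi-Level Bandits with Independent Channels and Unknown Detectors:\\ Minimax Regret and the Level Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A secondary user senses $M$ of $N$ independent channels in each slot and then accesses up to $K$ of them. Zhang, Jiang, Tan and Slevinsky studied this bi-level bandit problem for binary detectors with known error probabilities, and left the general problem open. Here the sensing results lie in an arbitrary space and have unknown distributions, and the expected reward given a sensing result is an unknown member of a known class $\cF$. Let $d_\gamma$ be the largest number of points that $\cF$ shatters with margin $\gamma$ around one common level. For every $\cF$, we give a rule whose regret over $T$ slots is at most $\inf_\gamma\{KT\gamma+\sqrt{NM(1+d_\gamma)T}\}$, up to logarithmic factors. We prove converses when $M\ge2K$ and $\cF$ takes values in $[1/4,3/4]$. For fixed $N,M,K$, sublinear minimax regret is then possible exactly when every $d_\gamma$ is finite, and if $d_\gamma$ has growth exponent $q>0$, the minimax regret has growth exponent $(q+1)/(q+2)$. If moreover $\cF$ is convex and $M=O(K)$, the bounds match in all parameters up to logarithmic factors, beyond an initial horizon. With dependent channels, the larger fat-shattering dimension enters the lower bound for convex classes. For monotone or convex Lipschitz functions of $p$ sensor readings, independence removes one dimension from the regret exponent. The rules are not computationally efficient.
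\end{abstract}

\begin{flushleft}\textbf{\it Keywords} -- Cognitive radio; imperfect sensing; bi-level bandit problem; contextual bandit; minimax regret.\end{flushleft}

\section{Introduction}\label{s:intro}

In opportunistic spectrum access, a secondary user with limited traffic makes two decisions per slot: which channels to sense, and which of the sensed channels to use. When the channel statistics are unknown, both decisions must be learned. The resulting loss against a genie-aided rule is the \emph{regret}. Zhang, Jiang, Tan and Slevinsky \cite{ZJTS} call this a \emph{bi-level multi-armed bandit problem}. For independent channels and binary detectors with known error probabilities, they give rules with finite regret under full sensing and logarithmic regret under partial sensing, with constants that depend on the instance. They name the general bi-level problem as open. A real detector outputs energies, spectra or readings from several sensors, and the relation between this output and the success of a transmission is only partly known. It is then natural to ask which prior knowledge about the detectors makes learning possible, and at what cost.

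Two lines of research bear on this question. In the first, probing an independent arm reveals its value. Regret of order $\sqrt T$ is known for general value distributions \cite{Chen,AGNZ}, and Hu and Ghuge \cite{HuGhuge} obtain the nearly optimal dependence on the number of arms for strongly monotone problems, building on \cite{Guo}. In these works there is no map from observations to rewards to be learned. The second line is contextual bandits, where such a map is learned but all contexts are given for free. For general classes, the known regret bounds follow the complexity of \emph{estimating} the reward functions \cite{FR,SLX}. The minimax rate is $T^{(p+1)/(p+2)}$ for Lipschitz functions of $p$ variables \cite{PR}, and Chatterjee and Sen \cite{CS} show that it is $T^{2/3}$, up to logarithms, for monotone functions of one variable. Their lower bounds use one context shared by all arms. Models with a separate noisy observation for each arm have been studied under a known link function \cite{Garcelon}, or under a common link and conditions on the context density \cite{Kang}.

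We keep the protocol and the channel independence of \cite{ZJTS}, and allow arbitrary sensing results and an arbitrary class $\cF$ of reward functions. Our main finding is that, on independent channels, the user pays for the complexity of \emph{one level set} of the reward function and not for that of the whole function. This complexity is measured by the $V_\gamma$-dimension of Alon, Ben-David, Cesa-Bianchi and Haussler \cite{ABCH}, which we call the level dimension. It can be smaller than the fat-shattering dimension by a factor of order $1/\gamma$, and this changes the regret exponent. Two cases are treated:
\begin{itemize}
\item Case I: the user competes with all index rules whose level sets belong to given finite families. The regret is logarithmic in the size of the families and does not depend on the number of index values.
\item Case II: the user competes with the genie-aided rule and knows only the class $\cF$. We prove an upper bound for every $\cF$. When $M\ge2K$ and $\cF$ has values in $[1/4,3/4]$, we characterize learnability, find the regret exponent whenever the level dimension has positive growth exponent, and give finite-time lower bounds for convex classes.
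\end{itemize}
All our bounds are worst-case bounds, so they complement the instance-dependent bounds of \cite{ZJTS}.

Several ingredients are borrowed. Eliminating policies after an exploration that covers all survivors is due to Dud\'ik et al.\ \cite{Dudik}. Keeping design data apart from estimation data is due to Auer \cite{Auer}, and counterfactual counts with a logarithmic potential appear in Xu and Zeevi \cite{XZ}. Covers built from unlabeled samples are used in \cite{HKLM}, and real-valued predictors are assembled from threshold classifiers in \cite{LZ}. We also use the compression of partial concepts from \cite{AHHM} and the moment-matching method of \cite{LNS}.

Section \ref{s:finite} gives the model and treats Case I. Section \ref{s:general} treats Case II and contains the main results. Section \ref{s:eval} evaluates the bounds for several detector classes, and Section \ref{s:con} concludes. Proofs are in the appendices.

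\section{Case I: with Finitely Many Access Regions}\label{s:finite}

Let $1\le K\le M\le N$. In Slot $j$, Channel $i$ has a sensing result $X_i(j)\in\cX$ and a reward $Y_i(j)\in[0,1]$. The pairs $(X_i(j),Y_i(j))$ are independent across channels and slots, and their law depends only on $i$. Let $P_i$ be the law of $X_i$, and let $m_i(x)=E[Y_i\mid X_i=x]$ be the \emph{reward function}. Both are unknown.

In each slot the user picks a set $A$ of $M$ channels and sees $X_i$ for $i\in A$. It then accesses up to $K$ channels of $A$, and it receives and sees $Y_i$ for those channels only. The model of \cite{ZJTS} has $\cX=\{0,1\}$, with $Y_i=1$ when Channel $i$ is both free and sensed free. In that model, ``accessing'' a channel sensed busy means staying silent.

The genie-aided rule knows all the laws. Its reward per slot, and the regret of a rule over a known horizon $T$, are
\[
J^*=\max_{|A|=M}E\Big[\max_{S\subset A,\,|S|=K}\sum_{i\in S}m_i(X_i)\Big],\qquad
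R(T)=TJ^*-E[\text{total reward in $T$ slots}].
\]
We identify sets with their indicator functions and write $P(f)=\int f\,dP$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\ell=\ln(2NT)$. As usual in learning theory, the sets and predictors that occur are assumed measurable. This is automatic when $\cX$ is countable.

\subsection{Index Rules and Access Regions}

For each $i$, let $\cG_i$ be a known family of at most $G$ subsets of $\cX$, including $\emptyset$ and $\cX$. Fix a positive integer $B$. An \emph{index rule} $\pi$ consists of a set $A$ of $M$ channels and functions $u_i:\cX\to\{1,\dots,B\}$, $i\in A$, all of whose level sets $\{u_i\ge v\}$ lie in $\cG_i$. The rule senses $A$ and accesses the $K$ channels with the largest $u_i(X_i)$, breaking ties by channel number. Let $J(\pi)$ be its expected reward per slot.

Given the results of the other sensed channels, Channel $i$ is accessed exactly when $X_i$ falls in a certain level set $H_i\in\cG_i$. We call $H_i$ the \emph{access region}. The user can compute it in every slot, and it is independent of $(X_i,Y_i)$. Hence
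\begin{equation}\label{e:value}
J(\pi)=\sum_{i\in A}E[\mu_i(H_i)],\qquad\text{where }\mu_i(h)=P_i(hm_i).
\end{equation}
An index function is a whole chain of sets, so the logarithm of the number of index rules can be far larger than $\ln G$. But (\ref{e:value}) involves the rewards only through the at most $NG$ numbers $\mu_i(h)$.

\subsection{Channel Sensing and Access Rule}

The difficulty in using (\ref{e:value}) is that rewards are seen only inside the access regions, whose law is itself unknown. Algorithm \ref{algo1} works in epochs of increasing accuracy. Stage 1 learns the laws of the sensing results. Stage 2 finds, without using new rewards, a list of surviving rules whose access regions cover those of all survivors. Stage 3 replays the list to estimate the $\mu_i(h)$. The symbol $\hat E$ denotes expectation over $H_i$ when the rule in question is applied to independent results with the empirical laws $\hat P_k$.

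\begin{algorithm}
\caption{Sensing and Access with Finitely Many Access Regions}\label{algo1}
\begin{algorithmic}[1]
\STATE Set $L=\ln(8NGT^3)$ and $\eps_{\min}=\sqrt{NML\ln(2T)/T}$. Let $\Pi$ be the set of all index rules.
\FOR{$\eps=K,K/2,K/4,\dots$, as long as $\eps\ge\eps_{\min}$}
\STATE Set $\eta=\lceil ML/\eps\rceil$. A \emph{block} is $\eta$ slots. Discard the data of earlier epochs.
\STATE \textbf{Stage 1.} Use $\lceil N/M\rceil$ blocks to record $\eta$ results of every channel. Set all $b_i=1$.
\WHILE{some $\pi\in\Pi$ has $\sum_{i\in A}1/b_i>\eps$}
\STATE Run $\pi$ for one block, record the results, and add $1$ to $b_i$ for $i\in A$.
\ENDWHILE
\STATE Let $\hat P_i$ be the empirical law of the $b_i\eta$ recorded results of Channel $i$.
\STATE \textbf{Stage 2.} Let $n_i$ be the zero function on $\cX$. Throughout, $r_i=\eta/(\eta+n_i)$. For $h\in\cG_i$, let $\hat g_i(h)$ be the average of $hr_i$ over the first $\eta$ recorded results of Channel $i$.
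\WHILE{some $\pi\in\Pi$ has $\sum_{i\in A}\hat E[\hat g_i(H_i)]>9\eps$}
\STATE Append $\pi$ to this epoch's list. Run $\pi$ for one block, adding $H_i(j)$ to $n_i$ for each of its slots $j$ and each $i\in A$.
\STATE Run $\pi$ for a second block. For $i\in A$, reset $\hat g_i(h)$ to the average of $hr_i$ over the results of Channel $i$ in this second block.
\ENDWHILE
\STATE \textbf{Stage 3.} Run each entry of the list for one block. With sums over the slots $j$ of this stage in which Channel $i$ is sensed, set
\[
n_i'=\sum_jH_i(j),\qquad r_i'=\frac{\eta}{\eta+n_i'},\qquad
\hat\mu_i(h)=\frac1\eta\sum_jI_{\{X_i(j)\in H_i(j)\cap h\}}\,Y_i(j)\,r_i'(X_i(j)).
\]
\STATE Set $\hat J(\pi)=\sum_{i\in A}\hat E[\hat\mu_i(H_i)]$. Delete from $\Pi$ every $\pi$ with $\hat J(\pi)<\max_\Pi\hat J-500\eps$.
\ENDFOR
\STATE Run any rule of $\Pi$ in the remaining slots. (The algorithm halts as soon as Slot $T$ ends.)
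\end{algorithmic}
\end{algorithm}

\begin{theory}\label{th:finite}
For independent channels with arbitrary laws, Algorithm \ref{algo1} satisfies
\[
T\max_\pi J(\pi)-E[\text{total reward}]\le C\sqrt{NMT\ln(2NGT)\ln(2T)},
\]
where the maximum is over all index rules.
\end{theory}
\begin{IEEEproof}See Appendix \ref{a:finite}.\end{IEEEproof}

The bound does not involve $B$. In the next section this lets us quantize the reward functions finely at almost no cost.

\section{Case II: with an Arbitrary Class of Reward Functions}\label{s:general}

Now the user knows only that every $m_i$ belongs to a nonempty class $\cF\subset[0,1]^\cX$. The \emph{minimax regret} $R^*(T)$ is the infimum over rules of the supremum of $R(T)$ over all channel laws with $m_1,\dots,m_N\in\cF$.

Points $x_1,\dots,x_V$ are \emph{$\gamma$-shattered around} levels $w_1,\dots,w_V$ if for every $\sigma\in\{-1,1\}^V$ some $f_\sigma\in\cF$ satisfies
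\begin{equation}\label{e:shatter}
\sigma_v\big(f_\sigma(x_v)-w_v\big)\ge\gamma,\qquad v=1,\dots,V.
\end{equation}
The supremum of such $V$ is the fat-shattering dimension $\fat_\gamma$. The \emph{level dimension} $d_\gamma$ is the same supremum under the restriction $w_1=\dots=w_V$. Both are nonincreasing in $\gamma>0$, and $d_\gamma\le\fat_\gamma\le Cd_{\gamma/2}/\gamma$ \cite{ABCH}.

\subsection{Upper Bound}

Algorithm \ref{algo2} reduces Case II to Case I. For each level $w$, it uses sensing results alone to build a small family of sets, one of which nearly separates $\{m_i\ge w+\gamma\}$ from $\{m_i\le w-\gamma\}$. Such sets are combined into an index by binary search.

Precisely, let $W=\{v2^{-D}:1\le v<2^D\}$, and suppose a set $h_w$ is given for each $w\in W$. For $x\in\cX$, start from the interval $[0,1]$ and halve it $D$ times. At an interval with midpoint $w$, keep the right half if $x\in h_w$, and the left half otherwise. The \emph{search index} $u(x)\in\{1,\dots,2^D\}$ is $2^D$ times the right endpoint of the last interval.

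\begin{algorithm}
\caption{Sensing and Access for a Class $\cF$ at Scale $\gamma$}\label{algo2}
\begin{algorithmic}[1]
\STATE Set $D=\lceil\log_2(1/\gamma)\rceil$ and $n=\lceil\ell\sqrt{M(1+d_\gamma)T/N}\rceil$. Use $\lceil N/M\rceil n$ slots to record $n$ results of every channel.
\STATE For each $i$ and $w\in W$, build the family $\cH_{i,w}$ of Appendix \ref{a:upper} from the results of Channel $i$.
\STATE Let $\cG_i$ consist of all level sets of all search indexes with $h_w\in\cH_{i,w}$ for every $w$.
\STATE Run Algorithm \ref{algo1} with $B=2^D$ in the remaining slots.
\end{algorithmic}
\end{algorithm}

\begin{theory}\label{th:upper}
For every class $\cF$, all $K\le M\le N$ and all $T$,
\[
R^*(T)\le C\inf_{\gamma>0}\Big\{KT\gamma+\ell^2\sqrt{NM(1+d_\gamma)T}\Big\}.
\]
\end{theory}
\begin{IEEEproof}See Appendix \ref{a:upper}.\end{IEEEproof}

\subsection{Lower Bounds}

For the lower bounds we assume
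\begin{equation}\label{e:assume}
M\ge2K\qquad\text{and}\qquad\cF\subset[1/4,3/4]^\cX.
\end{equation}
The first condition says that the access demand is limited. Some such condition is needed, since for $K=M$ the sensing results are irrelevant. The second says that sensing is imperfect, in that no result makes a transmission nearly certain to succeed or fail. All our hard instances have rewards in $\{0,1\}$.

The first converse needs no further structure on $\cF$.

\begin{theory}\label{th:every}
Assume (\ref{e:assume}) and fix $N,M,K$.
\begin{enumerate}
\item $R^*(T)=o(T)$ if and only if $d_\gamma<\infty$ for every $\gamma>0$.
\item Let $q=\limsup_{\gamma\to0}\ln(1+d_\gamma)/\ln(1/\gamma)$. If $0<q\le\infty$, then
\[
\limsup_{T\to\infty}\frac{\ln R^*(T)}{\ln T}=\frac{q+1}{q+2},
\]
where the right side is $1$ for $q=\infty$. If $q=0$, the left side is at most $1/2$.
\end{enumerate}
\end{theory}
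\begin{IEEEproof}See Appendix \ref{a:every}.\end{IEEEproof}

For convex classes the converse holds at every horizon and tracks the numbers of channels.

\begin{theory}\label{th:convex}
Assume (\ref{e:assume}) and let $\cF$ be convex. For all $T$ and $\gamma>0$,
\begin{align}
R^*(T)&\ge c\min\big\{KT\gamma,\ \sqrt{KMd_\gamma T}\big\},\label{e:low1}\\
R^*(T)&\ge c\,\ell^{-4}\min\big\{KT\gamma,\ K\sqrt{Nd_\gamma T/M}\big\}.\label{e:low2}
\end{align}
\end{theory}
\begin{IEEEproof}See Appendix \ref{a:convex}.\end{IEEEproof}

To compare the bounds, put $\rho=\sup_\gamma\min\{KT\gamma,\sqrt{NMd_\gamma T}\}$. Every $\gamma>\rho/(KT)$ has $\sqrt{NMd_\gamma T}\le\rho$. So under the assumptions of Theorem \ref{th:convex},
\begin{equation}\label{e:sandwich}
c\max\Big\{\frac{K}{M\ell^4},\sqrt{\frac KN}\Big\}\,\rho\ \le\ R^*(T)\ \le\ C\ell^2\big(\rho+\sqrt{NMT}\big).
\end{equation}
If $\cF$ has at least two members, then $d_{\gamma_0}\ge1$ for some $\gamma_0>0$, and $\sqrt{NMT}\le\rho$ once $T\ge NM/(K\gamma_0)^2$. From that horizon on, if $M=O(K)$, the minimax regret equals $\rho$ up to powers of $\ell$.

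\subsection{Dependent Channels}

Let $R^*_{\rm dep}(T)$ be the minimax regret when $(X_1,\dots,X_N)$ may have any joint law, and the rewards are conditionally independent given this vector, with means $m_i(X_i)$.

\begin{theory}\label{th:dep}
Assume (\ref{e:assume}) and let $\cF$ be convex. For all $T$ and $\gamma>0$,
\[
R^*_{\rm dep}(T)\ge c\min\big\{KT\gamma,\ \sqrt{KM\,\fat_\gamma\,T}\big\}.
\]
\end{theory}
\begin{IEEEproof}See Appendix \ref{a:convex}.\end{IEEEproof}

Theorem \ref{th:dep} is the familiar type of contextual lower bound \cite{FR,CS}. We include it to show that the gain in Theorem \ref{th:upper} comes from independence.

\section{Performance Evaluation}\label{s:eval}

We evaluate the bounds analytically for sensing results in $\mathbb R^p$.

\emph{Uncalibrated fusion.} Suppose that all sets $\{f\ge w\}$, $f\in\cF$, lie in a family of VC dimension $d\ge1$. Then $d_\gamma\le d$ for every $\gamma$, so $R^*(T)\le C\ell^2\sqrt{NMdT}$. For example, let $m_i(x)=\varphi_i(a_i\cdot x)$, where each channel has its own unknown weight vector $a_i$ and its own unknown nondecreasing $\varphi_i$. Then $d=p+1$. The bound needs no continuity of $\varphi_i$ and no condition on $P_i$.

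\emph{Nonparametric detectors.} The table lists three convex classes of $1$-Lipschitz functions with values in $[1/4,3/4]$. Here $p\ge2$ and $2K\le M\le N$ are fixed. The column $R^*(T)$ is exact up to logarithmic factors by (\ref{e:sandwich}), and the last column follows from Theorem \ref{th:dep}.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c|c|c}
Shape constraint & $d_\gamma$ & $\fat_\gamma$ at least & $R^*(T)$ & $R^*_{\rm dep}(T)$ at least\\\hline
none & $\gamma^{-p}$ & $\gamma^{-p}$ & $T^{\frac{p+1}{p+2}}$ & $T^{\frac{p+1}{p+2}}$\\
nondecreasing in each reading & $\gamma^{-(p-1)}$ & $\gamma^{-p}$ & $T^{\frac{p}{p+1}}$ & $T^{\frac{p+1}{p+2}}$\\
convex & $\gamma^{-(p-1)/2}$ & $\gamma^{-p/2}$ & $T^{\frac{p+1}{p+3}}$ & $T^{\frac{p+2}{p+4}}$
\end{tabular}
\end{center}

We check the orders of the dimensions for small $\gamma$. The first two rows use $[0,1]^p$ with the maximum norm, and the third uses the Euclidean unit ball. In the first row, a set is shattered around a common level exactly when it is $2\gamma$-separated.

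In the second row, let $x\ne y$ belong to a set shattered around a common level. Since $f(x)\le f(y)+\|(x-y)^+\|_\infty$, some coordinate of $x-y$ is at least $2\gamma$. By symmetry, another is at most $-2\gamma$. So the vectors $(x_k-x_p)_{k<p}$ are $2\gamma$-separated, and $d_\gamma=O(\gamma^{-(p-1)})$. Conversely, take $2p\gamma$-separated points on the hyperplane $\sum_kx_k=p/2$. A subset $S$ of them is picked out by
$\frac12+\max\{-\gamma,\max_{y\in S}(\gamma-\|(y-x)^+\|_\infty)\}$.
For $\fat_\gamma$, add disjoint bumps $\pm(\gamma-\|x-y\|_\infty/(4p))^+$ to the function $3/8+\sum_kx_k/(4p)$.

In the third row we use an argument of Dudley \cite{Dudley}. Each point $x$ of a set shattered around a common level is at distance at least $2\gamma$ from the convex hull of the others. So some unit vector $e_x$ has $e_x\cdot(x-y)\ge2\gamma$ for all the other points $y$. Move $x$ along $e_x$ to a point $x'$ on the sphere of radius $2$. Then $(x'-y')\cdot(x-y)\ge|x-y|^2+4\gamma$, so $|x'-y'|\ge4\sqrt\gamma$, and $d_\gamma=O(\gamma^{-(p-1)/2})$. Conversely, $2\sqrt\gamma$-separated points on the unit sphere are shattered by the functions $\frac12+\max\{-\gamma,\max_{y\in S}(\gamma+y\cdot x-1)\}$. For $\fat_\gamma$, take the tangent planes of $1/2+|x|^2/16$ at $6\sqrt\gamma$-separated points, shift each by $\pm\gamma$, and form their maximum.

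\section{Conclusion}\label{s:con}

For bi-level bandits on independent channels, the level dimension of the reward class bounds the minimax regret from above. Under limited demand and imperfect sensing, as in (\ref{e:assume}), it also decides learnability and, when its growth exponent is positive, the regret exponent. For convex classes with $M=O(K)$ it gives the regret up to logarithmic factors beyond an initial horizon. Three questions remain. The bounds in (\ref{e:sandwich}) differ by a factor $\min\{M/K,\sqrt{N/K}\}$, apart from logarithms. Our algorithms enumerate index rules, and we do not know for which classes the same regret can be reached efficiently. Finally, we have not treated sequential sensing within a slot.

\appendices

\section{Proof of Theorem \ref{th:finite}}\label{a:finite}

For $\xi\in[0,1]$ we have $Ee^{\xi}\le e^{2E\xi}$ and $Ee^{-\xi}\le e^{-E\xi/2}$. So, for adapted $\xi_j\in[0,1]$ with conditional means $\bar\xi_j$, summed up to a bounded stopping time, each of
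\begin{equation}\label{e:mult}
\sum\xi_j\le2\sum\bar\xi_j+L,\qquad\sum\bar\xi_j\le2\sum\xi_j+2L
\end{equation}
fails with probability at most $e^{-L}$. We also use
\begin{equation}\label{e:mgf}
Ee^{\xi}\le\exp(E\xi+E\xi^2)\qquad\text{for }|\xi|\le1.
\end{equation}
Since $\eps\le K\le M$, every epoch has $L\le\eta\le2ML/\eps$ and $ML/\eta\le\eps$.

\subsection{Changing the Law of the Sensing Results}

Fix an index rule. Let $a_i(x)=E[H_i(x)]$ and $\hat a_i(x)=\hat E[H_i(x)]$ be the true and estimated probabilities of accessing Channel $i$ when its result is $x$. Let $\delta_i=\max_{h\in\cG_i}|\hat P_i(h)-P_i(h)|$.

\begin{lemma}\label{l:transfer}
For every index rule, $\sum_{i\in A}P_i(|a_i-\hat a_i|)\le3\Delta$, where $\Delta=\sum_{i\in A}\delta_i$.
\end{lemma}
\begin{IEEEproof}
Let $F_i$ and $\hat F_i$ be the laws of $u_i$ under $P_i$ and $\hat P_i$. Let $F_i^+$ be the law whose upper tail function is the maximum of their upper tail functions. It dominates both stochastically. The three tail functions differ by at most $\delta_i$, so the integrals of a nondecreasing $[0,1]$-valued function under the three laws differ by at most $\delta_i$.

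View $a_i$ and $\hat a_i$ as functions of the index of Channel $i$. Define $a_i^+$ in the same way, with the other indexes drawn independently from the laws $F_k^+$. All three functions are nondecreasing. Raising the other indexes can only prevent an access, so $a_i^+\le\min(a_i,\hat a_i)$. Therefore $|a_i-\hat a_i|\le a_i+\hat a_i-2a_i^+$.

Exactly $K$ channels are always accessed, so
\[
\sum F_i(a_i)=\sum\hat F_i(\hat a_i)=\sum F_i^+(a_i^+)=K.
\]
It follows that $\sum F_i(a_i+\hat a_i-2a_i^+)\le K+(K+\Delta)-2(K-\Delta)=3\Delta$.
\end{IEEEproof}

\subsection{Confidence Statements}

Write $g_i(h)=P_i(hr_i)$ for the current $r_i$. We claim that, with probability at least $1-1/T$, the following hold for all $i$, all $h\in\cG_i$ and all estimates formed by Slot $T$.
\begin{itemize}
\item[(a)] At the end of Stage 1, $\delta_i\le\sqrt{L/(b_i\eta)}$.
\item[(b)] Whenever $\hat g_i$ is computed, $\hat g_i(h)\le2g_i(h)+L/\eta$ and $g_i(h)\le2\hat g_i(h)+2L/\eta$.
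\item[(c)] At the end of Stage 3, $P_i(\{r_i'>6r_i\})\le1/T$.
\item[(d)] At the end of Stage 3, $|\hat\mu_i(h)-\mu_i(h)|\le2P_i(hr_i')+L/\eta$.
\end{itemize}

The successive recorded results of a channel are independent with law $P_i$. By Hoeffding's inequality, (a) fails with probability at most $2e^{-2L}$ for each epoch, channel, set and sample size.

In (b), the function $r_i$ is fixed before the samples used in $\hat g_i$ are drawn. By (\ref{e:mult}), the failure probability is at most $2e^{-L}$ for each computation and each set.

For (c), fix $x$, and let $\bar n(x)$ be $\eta$ times the sum of $a_i(x)$ over the entries of the list that sense Channel $i$. This is the sum of the conditional means both for $n_i(x)$ and for $n_i'(x)$. By (\ref{e:mult}), outside an event of probability $2e^{-L}$,
\[
\eta+n_i(x)\le\eta+2\bar n(x)+L\le\eta+4n_i'(x)+5L\le6\big(\eta+n_i'(x)\big),
\]
which gives $r_i'(x)\le6r_i(x)$. By Fubini's theorem and Markov's inequality, (c) fails with probability at most $2Te^{-L}$ for each epoch and channel.

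For (d), condition on everything before Stage 3 and on the results of all channels other than $i$ during Stage 3. The list is fixed in advance, so this determines all the regions $H_i(j)$ and the function $r_i'$. The pairs $(X_i(j),Y_i(j))$ remain independent with their original law. Let $\xi_j\in[0,1]$ be the summands of $\eta\hat\mu_i(h)$. Since $n_i'r_i'=\eta(1-r_i')$,
\[
\sum_jE\xi_j=\eta\mu_i(h)-\eta P_i(hm_ir_i'),\qquad
\sum_jE\xi_j^2\le P_i\big(hn_i'(r_i')^2\big)\le\eta P_i(hr_i').
\]
By (\ref{e:mgf}) applied to $\pm\xi_j$, we have $|\sum_j(\xi_j-E\xi_j)|\le\eta P_i(hr_i')+L$ except with probability $2e^{-L}$. This gives (d).

There are at most $T$ epochs, $T$ sample sizes, and $T$ computations of each $\hat g_i$. The total failure probability is thus at most $8NGT^2e^{-L}=1/T$, as claimed.

\subsection{Accuracy of an Epoch}

Suppose that no statement has failed. When Stage 1 ends, every $\pi\in\Pi$ has $\sum_{i\in A}1/b_i\le\eps$. By (a) and the Cauchy--Schwarz inequality, $\Delta\le\sqrt{(ML/\eta)\eps}\le\eps$. For any functions $f_i:\cX\to[0,1]$, Lemma \ref{l:transfer} now gives
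\begin{equation}\label{e:transfer}
\Big|\sum_{i\in A}\hat E[P_i(H_if_i)]-\sum_{i\in A}P_i(a_if_i)\Big|\le3\eps.
\end{equation}
The estimate $\hat g_i$ is recomputed whenever $r_i$ has changed. So when Stage 2 ends, (b) gives $\sum_{i\in A}\hat E[g_i(H_i)]\le20\eps$ for every $\pi\in\Pi$.

A completed epoch has $\eta\le T$, so $1/T\le L/\eta$. Then (c) and (d) give $|\hat\mu_i(h)-\mu_i(h)|\le12g_i(h)+3L/\eta$. Combining this with (\ref{e:value}) and with (\ref{e:transfer}) for $f_i=m_i$, we get
\[
|\hat J(\pi)-J(\pi)|\le240\eps+3\eps+3\eps\le250\eps\qquad\text{for all }\pi\in\Pi.
\]
Hence a best index rule is never deleted, and every survivor is within $1000\eps$ of it. Consequently, every rule run in an epoch with parameter $\eps$ loses at most $2000\eps$ per slot. In the first epoch this is trivial, because $\eps=K$.

\subsection{Length of an Epoch and Total Loss}

Each pass of the loop in Stage 1 has $\sum_{i\in A}1/b_i>\eps$. These sums total at most $N(1+\ln T)$, so there are at most $N(1+\ln T)/\eps$ passes.

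Consider a pass of the loop in Stage 2 that begins before any failure, and put $U=\sum_{i\in A}P_i(a_ir_i)$. By (b) and (\ref{e:transfer}) for $f_i=r_i$,
\[
9\eps<\sum_{i\in A}\hat E[\hat g_i(H_i)]\le2(U+3\eps)+\eps,
\]
so $U>\eps$. Define the potential $\Phi=\sum_{i=1}^NP_i(\ln(1+n_i/\eta))$. It starts at $0$, never decreases, and is at most $N\ln(2T)$.

The first block of the pass adds to $n_i$ a function $z_i$ with $0\le z_i\le\eta$ and conditional mean $\eta a_i$. It raises $\Phi$ by
\[
\sum_{i\in A}P_i\big(\ln(1+r_iz_i/\eta)\big)\ge\sum_{i\in A}P_i(r_iz_i)/(2\eta).
\]
The conditional mean of the right side is $U/2>\eps/2$. At most one pass is cut short by the horizon, and this is known when the pass begins. So the expected number of passes that begin before any failure is at most $2N\ln(2T)/\eps+1$. Each pass accounts for at most three blocks, including its replay in Stage 3.

The first $\lceil N/M\rceil$ blocks of Stage 1 lose at most $K\lceil N/M\rceil\eta\le2N\eta$. Altogether, the expected loss of an epoch before any failure is at most
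\[
2N\eta+2000\eps\cdot\eta\cdot CN\ln(2T)/\eps\le CNML\ln(2T)/\eps.
\]
The values $1/\eps$ sum to at most $2/\eps_{\min}$. The slots after the last epoch lose at most $2000\eps_{\min}T$, and this also holds when $K<\eps_{\min}$ and there is no epoch. Failures add at most $KT\cdot(1/T)=K$. Substituting $\eps_{\min}$ proves the theorem.

\section{Proof of Theorem \ref{th:upper}}\label{a:upper}

\subsection{The Families $\cH_{i,w}$}

A \emph{partial concept} is a $\{0,1\}$-valued function defined on a subset of $\cX$. A class of partial concepts shatters a set if it realizes every fully defined labeling of that set, and its VC dimension is defined accordingly. A set $h$ \emph{errs} at $x$ for a partial concept $\chi$ if $\chi(x)$ is defined and differs from $h(x)$.

We use the one-inclusion predictor of Haussler, Littlestone and Warmuth \cite{HLW}, in the form given for partial concepts in \cite{AHHM}. For a class of VC dimension at most $d$, it maps finite labeled sequences to subsets of $\cX$ and has the following property. Let $\chi$ be in the class, and let $Q$ be a finitely supported law on the domain of $\chi$. Given $k$ independent samples from $Q$ labeled by $\chi$, the output errs on a set of expected $Q$-measure at most $d/(k+1)$.

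The next lemma is the compression argument of \cite{AHHM}, applied to all labelings of an unlabeled sample.

\begin{lemma}\label{l:cover}
Fix a class of partial concepts of VC dimension at most $d$. To every sequence $x_1,\dots,x_n$ one can assign a family $\cH$ of subsets of $\cX$ with $\ln|\cH|\le C(1+d)\ln^2(2n)$, such that for every $\chi$ in the class:
\begin{enumerate}
\item Some $h\in\cH$ errs at none of $x_1,\dots,x_n$.
\item If the points are independent with law $P$, then $E[\min_{h\in\cH}P(h\text{ errs})]\le C(1+d)\ln^2(2n)/n$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Put $k=3(1+d)$ and $s=2\lceil9\ln(2n)\rceil+1$. Let $\cH$ consist of all majority votes of $s$ outputs of the predictor, each computed from $k$ of the points, with repetitions allowed and with arbitrary labels. There are $(2n)^{ks}$ choices of positions and labels.

For 1), we may assume that $\chi$ is defined at one of the points at least. For every law on the points where it is defined, some correctly labeled $k$-tuple gives error at most $1/3$. By the minimax theorem, there is a distribution on such tuples under which each point has error probability at most $1/3$. The majority of $s$ independent draws errs at a given point with probability at most $e^{-s/18}<1/n$. This proves 1).

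For 2), fix a choice of positions and labels. The resulting $h$ is independent of at least $n-ks$ of the points. So the probability that $P(h\text{ errs})>\beta$ while $h$ errs at no sample point is at most $e^{-\beta(n-ks)}$. By 1) and a union bound, the minimum exceeds $\beta$ with probability at most $(2n)^{ks}e^{-\beta(n-ks)}$. If $n\ge2ks$, integrating over $\beta$ bounds its mean by $2(ks\ln(2n)+1)/n$. If $n<2ks$, the claim is trivial.
\end{IEEEproof}

For $f\in\cF$, let $f^{w,\gamma}$ be the partial concept equal to $1$ on $\{f\ge w+\gamma\}$ and to $0$ on $\{f\le w-\gamma\}$. For each fixed $w$, these concepts form a class of VC dimension at most $d_\gamma$. The family $\cH_{i,w}$ is the one that Lemma \ref{l:cover} gives for this class and the $n$ recorded results of Channel $i$.

\subsection{Regret of Algorithm \ref{algo2}}

Write $d=1+d_\gamma$, which we may assume finite. Since $R(T)\le KT$, the bound is trivial if $\gamma>1/2$ or $N>MT$. A scale $\gamma<1/T$ can be replaced by $1/T$ at an extra cost of $K$. So assume $1/T\le\gamma\le1/2$ and $N\le MT$. Then $D\le C\ell$.

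Step 1 loses at most $K\lceil N/M\rceil n\le2Nn\le C\ell\sqrt{NMdT}$. If it exhausts the horizon, we are done. Otherwise $n\le T$, and $\ln|\cH_{i,w}|\le Cd\ell^2$.

Whether the search for $x$ ends to the right of a given $w\in W$ depends only on the at most $D$ sets attached to the midpoints on the search path to $w$. Hence
\[
|\cG_i|\le2+2^D\max_w|\cH_{i,w}|^D,
\]
and we may take $\ln G\le Cd\ell^3$. Conditionally on Step 1, Theorem \ref{th:finite} bounds the loss against the best index rule by $C\ell^2\sqrt{NMdT}$.

It remains to compare the best index rule with the genie. Fix $i$. For each $w$, choose $h_w\in\cH_{i,w}$ with the least $P_i$-probability of erring for $m_i^{w,\gamma}$. By Lemma \ref{l:cover}, this probability has mean at most $\beta=Cd\ell^2/n$. Let $u_i$ be the resulting search index, and put $\bar u_i=2^{-D}u_i$.

Suppose that the first $k$ sets consulted in the search for $x$ do not err at $x$. Then $m_i(x)$ is within $\gamma$ of the interval reached after $k$ steps, so $|\bar u_i(x)-m_i(x)|\le2^{-k}+\gamma$. Let $W_k$ be the set of the $2^{k-1}$ midpoints that can be consulted at step $k$. Considering the first error, and using $2^{-D}\le\gamma$, we get
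\[
e_i(x):=\big(|\bar u_i(x)-m_i(x)|-2\gamma\big)^+\le\sum_{k=1}^D2^{-(k-1)}\sum_{w\in W_k}I_{\{h_w\text{ errs at }x\}}.
\]
Thus $E[P_i(e_i)]\le D\beta$.

Let $\pi$ sense the genie's set $A^*$ and use the indexes $u_i$. Let $S$ and $S^*$ be the sets accessed by $\pi$ and by the genie in a slot. Since $\sum_S\bar u_i\ge\sum_{S^*}\bar u_i$,
\[
\sum_{i\in S^*}m_i(X_i)-\sum_{i\in S}m_i(X_i)\le4K\gamma+2\sum_{i\in A^*}e_i(X_i).
\]
Therefore $T\,E[J^*-J(\pi)]\le4KT\gamma+2MTD\beta\le4KT\gamma+C\ell^2\sqrt{NMdT}$. Adding the three losses proves the theorem.

\section{Proof of Theorem \ref{th:every}}\label{a:every}

In this appendix and the next, rewards are Bernoulli. For means $a,b\in[1/4,3/4]$, the Kullback--Leibler divergence is at most $\frac{16}3(a-b)^2$.

In a general class, the values of $f_\sigma$ may lie far from the shattering level and so reveal $\sigma$. The next lemma limits this leakage by the level dimension at a second scale.

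\begin{lemma}\label{l:twoscale}
Assume (\ref{e:assume}). Let $0<\delta\le1$, and let $V\le d_\gamma$ be a positive integer with
\[
V\ge C\big[N(1+d_\delta)\ln^3(2V/\delta)+KT\delta^2\big]
\]
for a large enough absolute constant $C$. Then $R^*(T)\ge KT\gamma/4$.
\end{lemma}
\begin{IEEEproof}
Take $V$ points shattered around a level $w$, with functions $f_\sigma$ as in (\ref{e:shatter}), and restrict all functions and sets to these points. Let each $P_i$ be uniform on them. Let $m_i=f_{\sigma^i}$, where $\sigma^1,\dots,\sigma^N$ are independent and uniform. Let $\mathcal I$ be the mutual information between these sign vectors and the user's whole history, including its random seed.

\emph{Step 1: $\mathcal I\le V/32$.} Apply Lemma \ref{l:cover} to the $V$ points and the concepts $f^{w+\delta,\delta}$. For each $\sigma$, it gives some $h\in\cH$ with
\[
\{f_\sigma\ge w+2\delta\}\subset h\subset\{x_v:\sigma_v=1\}.
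\]
For a fixed $h$ and uniform $\sigma$, the second inclusion has probability $2^{-|h|}$. So the set on the left has at least $k$ points with probability at most $|\cH|2^{-k}$, and its expected size is at most $\log_2|\cH|+2$. The set $\{f_\sigma\le w-2\delta\}$ is treated symmetrically. Hence $Z_\sigma=\{|f_\sigma-w|\ge2\delta\}$ satisfies
\[
E|Z_\sigma|\le C(1+d_\delta)\ln^2(2V).
\]

Let $\tilde f_\sigma$ be $f_\sigma$ rounded toward $w$ to the grid $w+2\delta\mathbb Z$. It equals $w$ outside $Z_\sigma$, and it has at most $1/\delta$ possible values at each point of $Z_\sigma$. Its entropy is therefore at most $\ln(V+1)+E|Z_\sigma|\ln(V/\delta)$.

Given the $N$ rounded functions, the remaining mutual information is at most the expected divergence between the history under the true means and the history under the rounded means. There are at most $KT$ accesses, and the means differ by at most $2\delta$. So this divergence is at most $22KT\delta^2$. Adding the $N$ entropies and using the hypothesis gives $\mathcal I\le V/32$.

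\emph{Step 2: the loss in one slot.} Let $\tau\in\{-1,1\}^N$ list the sign of each channel at its current result, whether or not the channel is sensed. Identify the points with $\mathbb Z_V$. The $V$ simultaneous cyclic shifts of a vector in $\mathbb Z_V^N$ split the $NV$ signs into $V$ independent groups. By independence, the mutual informations of these groups with the past sum to at most $\mathcal I$.

The current vector of results is uniform and independent of the signs and the past. So $\tau$ has mutual information at most $\mathcal I/V\le1/32$ with the past and the current results together. By Pinsker's inequality, their joint law is within total variation $1/8$ of the law in which $\tau$ is uniform and independent of the rest.

Call Channel $i$ good if $\tau_i=1$. For the purpose of counting reward, enlarge the accessed set within $A$ to exactly $K$ channels by a fixed rule. This only helps the user. Put
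\[
\Lambda=\min\{K,\text{number of good channels in }A\}-\text{number of good channels accessed}\in[0,K].
\]
If $Z$ is binomial with parameters $2K$ and $1/2$, then $E|Z-K|\le E(Z-K)^2=K/2$, so $E\min(K,Z)\ge3K/4$. Under the independent law we thus have $E\Lambda\ge3K/4-K/2=K/4$. Under the true law, $E\Lambda\ge K/8$.

Exchanging $\Lambda$ accessed bad channels for good ones in $A$ gains at least $2\gamma\Lambda$. Given the signs and the past, the best choice within $A$ has mean reward at most $J^*$. So each slot contributes at least $K\gamma/4$ to the regret averaged over the signs.
\end{IEEEproof}

If some $d_\gamma$ is infinite, apply Lemma \ref{l:twoscale} with $\delta=1$, for which $d_\delta=0$, and with $V$ large. It gives $R^*(T)\ge KT\gamma/4$ for all $T$. If all $d_\gamma$ are finite, Theorem \ref{th:upper} gives $\limsup R^*(T)/T\le CK\gamma$ for every $\gamma$. This proves part 1).

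For part 2), first let $q<q_2<\infty$. Theorem \ref{th:upper} with $\gamma=T^{-1/(q_2+2)}$ bounds the exponent by $(q_2+1)/(q_2+2)$. Letting $q_2\downarrow q$ gives the upper bound for finite $q$. For $q=\infty$ the upper bound is trivial.

Now let $0<q_1<q<q_2<\infty$. Along some sequence $\gamma\to0$ we have $V:=\lceil\gamma^{-q_1}\rceil\le d_\gamma$. Put $\delta=V^{-1/q_2}$ and $T=\lfloor cV/(K\delta^2)\rfloor$, with $c$ small. For small $\gamma$,
\[
d_\delta\le\delta^{-(q+q_2)/2}=V^{(q+q_2)/(2q_2)},
\]
and the last exponent is less than $1$. So Lemma \ref{l:twoscale} applies. Since $T$ has order $V^{1+2/q_2}$, the regret exponent is at least $1-q_2/(q_1(q_2+2))$. Letting $q_1,q_2\to q$ gives $(q+1)/(q+2)$. If $q=\infty$, the same argument with $\delta=1$ gives $1-1/q_1$ for every $q_1$.

\section{Proofs of Theorems \ref{th:convex} and \ref{th:dep}}\label{a:convex}

Suppose that $\cF$ is convex and (\ref{e:shatter}) holds. Then for every $z\in[-\gamma,\gamma]^V$ some $f\in\cF$ has $f(x_v)=w_v+z_v$ for all $v$. Otherwise, a vector $a$ separating $z$ from the convex hull of the vectors $(f_\sigma(x_v)-w_v)_v$ would give
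\[
a\cdot z>\max_\sigma\sum_va_v(f_\sigma(x_v)-w_v)\ge\gamma\|a\|_1,
\]
which is impossible. So we may choose the means freely in this cube, and we may decrease $\gamma$. By (\ref{e:assume}), $\gamma\le1/4$.

Below, each $X_i$ is uniform on the $V\ge1$ shattered points, and a \emph{cell} is a pair of a channel and a point. If the relevant dimension is zero, there is nothing to prove. We use the inequalities
\begin{equation}\label{e:overflow}
(Z-k)^+\le ZI_{\{Z>k\}}\le Z(Z-1)/k\qquad\text{for integers }Z\ge0,\ k\ge1.
\end{equation}

\subsection{Rare Good Cells}

We prove the lower bound
\begin{equation}\label{e:sparse}
c\min\{KT\gamma,\sqrt{KnVT}\}
\end{equation}
in three settings:
\begin{itemize}
\item[(i)] $n=M$, a common level, and independent sensing results;
\item[(ii)] $n=N$ and $V=1$;
\item[(iii)] $n=M$, arbitrary levels, and $X_1=\dots=X_N$.
\end{itemize}
Setting (i) gives (\ref{e:low1}), and setting (iii) gives Theorem \ref{th:dep}.

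Make each cell of the first $n$ channels good independently with probability $\alpha=K/(16n)\le1/32$. All other cells are bad. A cell at $x_v$ has mean $w_v+\gamma$ if good and $w_v-\gamma$ if bad.

In a slot, the number $Z$ of channels whose current cell is good is binomial with parameters $n$ and $\alpha$. The genie can access $K$ channels of which $\min(K,Z)$ are good. In (i) and (iii) it senses the first $n$ channels, and in (ii) it knows the good channels beforehand. By (\ref{e:overflow}), $E\min(K,Z)\ge\frac{15}{16}\alpha n$.

Fix a cell of the first $n$ channels and the status of all other cells. Let $P$ and $Q$ be the laws of the history when this cell is good and bad, and let $\zeta$ count the accesses to it. The cell occurs a binomial number of times, with parameters $T$ and $1/V$. With $\kappa=\lceil16T/V\rceil$, (\ref{e:overflow}) gives $E_P(\zeta-\kappa)^+\le T/(16V)$. Moreover,
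\[
dP\le\tfrac54\,dQ+5\big(\sqrt{dP}-\sqrt{dQ}\big)^2,\qquad
\int\big(\sqrt{dP}-\sqrt{dQ}\big)^2\le\mathrm{KL}(Q\|P)\le22\gamma^2E_Q\zeta.
\]
Integrating $\min(\zeta,\kappa)$ against the first inequality yields
\[
E_P\zeta\le\big(\tfrac54+110\kappa\gamma^2\big)E_Q\zeta+\frac T{16V}.
\]

Replace $\gamma$ by $c\min\{\gamma,\sqrt{nV/(KT)}\}$, with $c$ so small that $110\kappa\gamma^2K\le n/8$. Average over the other cells, multiply by $\alpha$, and sum over the $nV$ cells. There are at most $KT$ accesses to bad cells, and $K\le n/2$. So the expected number of accesses to good cells is at most
\[
\frac\alpha{1-\alpha}\Big(\frac58+\frac18\Big)nT+\frac{\alpha nT}{16}\le\frac78\,\alpha nT.
\]
The average regret is therefore at least $2\gamma\alpha nT/16=KT\gamma/128$. This proves (\ref{e:sparse}).

\subsection{Channels That Are Hard to Tell Apart}

We now prove (\ref{e:low2}). Take $V=\min(d_\gamma,T)$ points shattered around a common level $w$. Replacing $d_\gamma$ by $V$ does not change the minimum in (\ref{e:low2}). If $N<32M$, then (\ref{e:low1}) already implies (\ref{e:low2}). So assume $N\ge32M$.

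\emph{The prior.} Let $k=\lceil\log_2(32V)\rceil\le C\ell$. For $b\in\{0,1\}$, let $\nu_b$ be the probability law that gives mass $2^{1-2k}\binom{2k}{k+j}$ to $j/k$, for each $j\in\{-k,\dots,k\}$ with $j\equiv b\pmod2$. The difference $\nu_1-\nu_0$ is a multiple of a finite difference of order $2k$. So the two laws have the same moments of all orders below $2k$. The central second difference of $j\mapsto j^+$ is the indicator of $0$, and therefore
\[
\omega:=\nu_1(\theta^+)-\nu_0(\theta^+)=\frac{2^{1-2k}}k\binom{2k-2}{k-1}\ge\frac1{4k^2}.
\]
Put $\lambda=K\omega/(8M)$ and $a=\nu_0(\theta^+)$.

If $V<1024\ln N/(\lambda\omega^2)$, then $V\le C\ell^7M/K$, and setting (ii) of (\ref{e:sparse}) implies (\ref{e:low2}). So assume $V\ge1024\ln N/(\lambda\omega^2)$. Decrease $\gamma$, if necessary, so that $\gamma^2\le NV/(768MT)$. It now suffices to prove that the regret is at least $c\omega^2KT\gamma$.

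Give each channel type $1$ independently with probability $\alpha=M/N\le1/32$, and type $0$ otherwise. Given that Channel $i$ has type $b$, draw its cell parameters $\theta_{i,v}$ independently: from $\nu_b$ with probability $\lambda$, and equal to $0$ otherwise. The cell has mean $w+\gamma\theta_{i,v}$.

\emph{The genie.} The genie can sense a set chosen from the types alone, with as many type-1 channels as possible. The number of type-1 channels has mean $M$ and variance at most $M$. So the chosen set contains at least $M-\sqrt M/2\ge M/2$ of them on average.

Let $Z$ count the nonzero parameters among the $M$ sensed cells. If $Z\le K$, at least $K$ parameters are zero, and the $K$ largest sum to $\sum\theta^+$. In general, their sum is at least $\sum\theta^+-ZI_{\{Z>K\}}$. By (\ref{e:overflow}), the last term has mean at most $(M\lambda)^2/K=M\lambda\omega/8$. Hence
\begin{equation}\label{e:genie}
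E[J^*]\ge Kw+\gamma M\lambda(a+3\omega/8).
\end{equation}

\emph{Testing one channel.} Suppose that the user also sees the reward of every sensed channel, which can only help. Put $n_0=\lfloor V/(12\gamma^2)\rfloor\ge V/(24\gamma^2)$. We claim that the laws of the first $n_0$ observations of a channel under the two types are within total variation $1/32$.

The sensing results have the same law under both types, and given them the cells are independent. Consider a cell observed $n$ times, and let $z_s=(Y_s-w)/(w(1-w))$. Relative to independent Bernoulli rewards of mean $w$, its rewards have density $E_\theta\prod_{s\le n}(1+\gamma\theta z_s)$. Under this reference law, the products of the $z_s$ over distinct subsets are orthogonal, and $Ez_s^2\le6$. The moments of $\theta$ under the two types agree below order $2k$, and they differ by at most $2\lambda\le1$ at higher orders. So the squared $L^2$ distance between the two densities is at most $\sum_{j\ge2k}\binom nj(6\gamma^2)^j$.

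Here $n$ is binomial with parameters $n_0$ and $1/V$, so $E\binom nj\le(n_0/V)^j$. The mean of the squared distance is thus at most $\sum_{j\ge2k}2^{-j}=2\cdot4^{-k}$. Each cell contributes at most $2^{-k}$ to the total variation, and $V2^{-k}\le1/32$. This proves the claim.

\emph{The user.} Let $T_i$ count the slots in which Channel $i$ is sensed. Put $\psi_i=T_i$ if $T_i\le n_0$, and $\psi_i=T$ otherwise. Then $T_i\le\psi_i\le(1+T/n_0)T_i$. Also, $\psi_i\in[0,T]$ is determined by the first $n_0$ observations of Channel $i$ and by variables independent of that channel. By the claim,
\[
E[T_i\mid\text{type }1]\le(1+T/n_0)\,E[T_i\mid\text{type }0]+T/32.
\]
We have $\sum_iT_i=MT$ and $\alpha T/n_0\le1/32$. So the expected number of sensings of type-1 channels is at most
\[
\frac\alpha{1-\alpha}\Big(1+\frac T{n_0}\Big)MT+\frac{\alpha NT}{32}\le\Big(\frac2{31}+\frac1{32}\Big)MT\le\frac{MT}8.
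\]

Let $\phi_i=V^{-1}\sum_v\theta_{i,v}^+$. Given that the channel has type $b$, its mean is $\bar\phi_i=\lambda(a+b\omega)$. By (\ref{e:mgf}), $E\exp(sV(\phi_i-\bar\phi_i))\le\exp(s^2V\lambda)$ for $0<s\le1$. Taking $s=\omega/32$ gives
\[
E\max_i(\phi_i-\bar\phi_i)\le\frac{\ln N}{sV}+s\lambda\le\frac{\lambda\omega}{16}.
\]
Given the parameters and the past, a slot with sensing set $A$ has mean reward at most $Kw+\gamma\sum_{i\in A}\phi_i$. The user's expected total reward is therefore at most
\[
KwT+\gamma M\lambda T\big(a+\omega/8+\omega/16\big).
\]
Comparing with (\ref{e:genie}), the average regret is at least $\frac3{16}\gamma M\lambda\omega T=\frac3{128}\omega^2KT\gamma$. Since $\omega^2\ge c\ell^{-4}$, this proves (\ref{e:low2}).

\end{document}
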